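# Minimax Treatment Allocations When the Target Population Is Not Chosen in Advance

Claude

*Autonomous unpublished manuscript*

**Abstract**

For an average treatment effect, one covariate-dependent randomization design is optimal for every target population. For ratio-type measures the optimal design depends on the target, which may be unknown at randomization. This article derives allocations that minimize the worst-case relative increase in the nonparametric variance bound, allowing the designer to know the outcome distribution. Suppose the outcome is binary and the target may be any subpopulation of the trial population. If the effect measure is also left open, within a class containing the risk difference, the odds ratio and the risk ratios for event and non-event, then 1:1 allocation is minimax for every outcome distribution. Its worst-case loss is the square of Yule's coefficient of colligation at the most extreme conditional odds ratio. Further minimax results assume an atomless covariate distribution. For the odds ratio alone, 1:1 allocation remains minimax if the risks in both arms jointly approach 0 and 1, or if they have a common odds ratio and a symmetric range. Covariate-independent allocation is also minimax for Poisson rate ratios when the target covariate distribution is known at analysis, and to leading order for canonical links under weak heterogeneity. If the target may be any bounded reweighting of the trial population, the average of two extreme covariate-dependent designs is minimax.

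## 1 Introduction

The precision of a randomized trial depends on how patients are divided between treatments. Neyman (1934) allocated in proportion to standard deviations, and versions of his rule for ratios of proportions are classical (Brittain and Schlesselman, 1982). With baseline covariates, covariate-independent randomization (CIR) can be improved by covariate-dependent randomization (CDR), which applies such a rule at each covariate value (Hahn et al., 2011; Zhang et al., 2023). Zhang et al. (2025) extended this theory to a target population other than the trial population. They found that a single CDR design is optimal for the average treatment effect (ATE) in every target, and that for nonlinear measures the optimal design depends on the target only through two means. They regard this stability as an argument for CDR.

The target, however, is often chosen after the design. A trial report may give odds ratios in many subgroups, and a reimbursement agency may later request a risk ratio in a narrower indication. It is therefore natural to ask which allocation is best when the target is not specified, and whether that allocation should still depend on covariates.

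Related work treats other forms of uncertainty. Dang et al. (2026) allow unknown target weights, but their estimands are mean differences, so the optimal treatment probabilities are unaffected. Maximin allocations for binary outcomes guard against unknown response rates (Dette, 2004; Wu et al., 2017). Balanced allocation is often nearly efficient (Begg and Kalish, 1984; Azriel et al., 2012), and it is minimax when unknown variances obey a common bound (Azriel et al., 2021). In the present problem the outcome distribution is known and need not be symmetric in the two arms. Only the estimand is unknown.

This article shows that, over subpopulations, covariate dependence can lose all of its worst-case value. For a binary outcome with the effect measure left open, no CDR design has a smaller worst-case loss than 1:1 allocation. Under conditions on the covariates and the range of risks, the same holds for the odds ratio alone. In a logistic model with a common odds ratio and a symmetric range of risks, every design optimized for a single target has at least four times the minimax loss. The mechanism is a reflection: for a canonical link, the design that is best for a population and the designs that are best for its strata lie on opposite sides of one CIR design. We also solve the minimax problem over arbitrary targets, where the solution generally does depend on covariates.

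Section 2 states the results and Section 3 illustrates them. Section 4 discusses their scope. All proofs are in the Supplementary Materials.

## 2 Minimax Treatment Allocations

### 2.1 Preliminaries

Let $W\sim F$ be the baseline covariates in the trial population. For treatment $a\in\{0,1\}$, let $m_a(W)$ and $v_a(W)=\sigma_a(W)^2>0$ be the conditional mean and variance of the potential outcome $Y(a)$. Both are assumed bounded, and $m_a$ takes values in an open interval $I$. A *design* is a measurable propensity score $p(W)\in(0,1)$, and CIR means that $p$ is constant. Suprema and infima of functions of $W$ are essential ones.

A *target* is a distribution $F^*$ with a bounded density $r$ relative to $F$. We write $\mathrm E^*$ and $\mathrm{var}^*$ for moments under $F^*$. A *subpopulation* is a target $F(\cdot\mid B)$ with $F(B)>0$. A *link* is a continuously differentiable function $g$ on $I$ with $g'>0$. The estimand is $g(\mu_1)-g(\mu_0)$, where $\mu_a=\mathrm E^*m_a$. Put
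$$\lambda=g'(\mu_1)/g'(\mu_0),\qquad d=\lambda m_1-m_0 .$$
By Lemmas 1–3 and Section 2.5 of Zhang et al. (2025), the nonparametric variance bound per trial participant is $g'(\mu_0)^2V(p)$, where
$$V(p)=\mathrm E\left\{r^2\left(\frac{\lambda^2v_1}{p}+\frac{v_0}{1-p}\right)\right\}+D .$$

The term $D$ does not involve $p$ and reflects the data configuration. Let $\gamma$ be the trial's share of the combined sample. Then $D=\gamma\,\mathrm{var}^*(d)/(1-\gamma)$ for transportation, $D=\gamma\,\mathrm{var}^*(d)$ for generalization, and $D=\mathrm E\{r^2\mathrm{var}(d\mid\text{stratum})\}$ for post-stratification. A subpopulation analyzed within the trial has $D=\mathrm{var}^*(d)/F(B)$, and $D=0$ if $F^*$ is known at analysis. We use only the following property.

**Assumption 1.** There is a constant $C\ge0$ such that $0\le D\le C\,\mathrm E\{(r+r^2)(d-c)^2\}$ for all targets, links and real numbers $c$.

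This holds with $C=\max\{1,\gamma/(1-\gamma)\}$ for transportation, with $C=0$ for known $F^*$, and with $C=1$ in the other cases. It is assumed throughout. Any outcome model mentioned below describes the true distribution and is not imposed in the analysis.

Define
$$s_\lambda=\lambda\sigma_1+\sigma_0,\qquad q_\lambda=\frac{\lambda\sigma_1}{s_\lambda},\qquad \ell(p,q)=\frac{(p-q)^2}{p(1-p)} .$$
Since $\lambda^2v_1/p+v_0/(1-p)=s_\lambda^2\{1+\ell(p,q_\lambda)\}$, the optimal design for a given target and link is $q_\lambda$, as shown by Zhang et al. (2025). The *regret* of $p$ is
$$R(p;F^*,g)=\frac{V(p)}{V(q_\lambda)}-1=\frac{\mathrm E\{r^2s_\lambda^2\,\ell(p,q_\lambda)\}}{\mathrm E(r^2s_\lambda^2)+D}.\tag{1}$$
Minimizing its supremum is a standardized maximin criterion in the sense of Dette (1997). For a set $\mathcal H$ of links, let $\bar R(p;\mathcal H)$ be the supremum of (1) over all subpopulations and all $g\in\mathcal H$. For the identity link, $q_1$ has regret zero in every target.

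### 2.2 The Case of an Open Effect Measure

Let the outcome be binary, with $I=(0,1)$ and $v_a=m_a(1-m_a)$. Define
$$\beta=\operatorname{logit}m_1-\operatorname{logit}m_0,\qquad k=\tanh(|\beta|/4),\qquad \kappa=\sup k .$$
If $\psi=\exp(\sup|\beta|)$ is finite, then $\kappa=(\psi^{1/2}-1)/(\psi^{1/2}+1)$. This is the coefficient of colligation of Yule (1912) at odds ratio $\psi$.

Let $\mathcal G$ be the set of links for which $mg'(m)$ is nondecreasing and $(1-m)g'(m)$ is nonincreasing. It contains the identity, logit, probit and complementary log-log links. It also contains $\log m$ and $-\log(1-m)$, which give the risk ratios for event and non-event.

**Theorem 1.** *For every binary outcome distribution, $\bar R(1/2;\mathcal G)\le\kappa^2$. More generally, if $g\in\mathcal G$ and the positive values of $r$ differ by a factor of at most $\Gamma$, then $R(1/2;F^*,g)\le\Gamma\kappa^2$. For each link $g\notin\mathcal G$, there is a binary outcome distribution with $\bar R(1/2;g)>\kappa^2$.*

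The bound does not hold pointwise, since $\ell\{1/2,q_\lambda(w)\}$ can exceed $\kappa^2$. It holds because $\lambda$ is computed from the same population over which the losses are averaged. The next result shows that no design improves on it.

**Theorem 2.** *Let $\mathcal H\subseteq\mathcal G$ contain $\log m$ and $-\log(1-m)$. For every binary outcome distribution and every design $p$,*
$$\bar R(p;\mathcal H)\ \ge\ \sup\frac{(|2p-1|+k)^2}{4p(1-p)}\ \ge\ \kappa^2=\bar R(1/2;\mathcal H).\tag{2}$$
*Thus 1:1 allocation is minimax among all CDR designs. If $|\beta|$ is constant, it is the only minimax design, up to null sets.*

This gives a counterpart to the invariance found by Zhang et al. (2025). The minimax design depends on neither the data configuration, nor the covariate distribution, nor the outcome distribution.

### 2.3 The Case of the Odds Ratio

Now fix the link. Suppose $v_a=\nu(m_a)$ for a variance function $\nu$ that is continuous on the closure of $I$ and positive on $I$. A link is *canonical* if $g'\nu$ is constant, as for the logit link with binary outcomes. In a homogeneous stratum the optimal allocation is then the classical one, $u=\sigma_0/(\sigma_0+\sigma_1)=1-q_1$. For a given target, let $\pi^\circ=\lambda^{1/2}/(1+\lambda^{1/2})$, the same classical rule evaluated at $(\mu_1,\mu_0)$. Then
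$$\operatorname{logit}q_\lambda(w)+\operatorname{logit}u(w)=2\operatorname{logit}\pi^\circ\quad\text{for all }w.\tag{3}$$
This reflection has the following consequence, with no condition on $F$.

**Lemma 1.** *Let $g$ be canonical and fix a target. Any design with a smaller variance bound than $\pi^\circ$ in that target has a larger variance bound than $\pi^\circ$ in some subpopulation.*

Under conditions on the range of risks, the trade-off can be resolved exactly.

**Theorem 3.** *Let the outcome be binary and $F$ atomless.*

*(a) Suppose $(0,0)$ and $(1,1)$ belong to the support of $(m_1(W),m_0(W))$. Then all conclusions of Theorem 2 hold with $\mathcal H=\{\operatorname{logit}\}$.*

*(b) Suppose $\operatorname{logit}m_a(W)=\eta(W)+(a-1/2)\beta$, with $\beta$ constant and $\sup\eta=-\inf\eta=H\le\infty$. Put $\theta=\kappa\tanh(H/2)$. Then*
$$\min_p\bar R(p;\operatorname{logit})=\bar R(1/2;\operatorname{logit})=\theta^2 .$$
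*Moreover, $\bar R(q_{\lambda_0};\operatorname{logit})\ge4\theta^2/(1-\theta^2)$ for every constant $\lambda_0>0$.*

Part (a) allows arbitrary effect modification. Its proof uses the fact that diluting a stratum with patients who almost never, or almost always, have the event turns its odds ratio into one of its two risk ratios. Part (b) needs no extreme risks. Its last assertion covers the optimal CDR design for every single target and link.

### 2.4 The Case of Arbitrary Targets

Consider now any outcome type and any nonempty set $\mathcal H$ of links. Let $\lambda_-$ and $\lambda_+$ be the infimum and supremum of $\lambda$ over all targets and all $g\in\mathcal H$. Write $q_\pm=q_{\lambda_\pm}$, with $q_0=0$ and $q_\infty=1$.

**Theorem 4.** *If $F$ is atomless, every design satisfies*
$$\sup_{F^*,\,g\in\mathcal H}R(p;F^*,g)=\sup\max\{\ell(p,q_-),\ell(p,q_+)\}.\tag{4}$$
*The left side is unchanged if $r$ is required to be positive and to take finitely many values. The design $(q_-+q_+)/2$ is minimax, with worst-case regret*
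$$\sup\frac{(q_+-q_-)^2}{(q_++q_-)(2-q_+-q_-)} .$$
*If $0<\lambda_-\le\lambda_+<\infty$, this is at most $\tanh^2\{\tfrac14\log(\lambda_+/\lambda_-)\}$.*

Averaging two extreme Neyman allocations is a known maximin rule for two samples with an uncertain variance ratio (Dette and O'Brien, 2004). The new step is (4), which reduces the population problem to that problem at every covariate value, whatever the data configuration.

### 2.5 Extension to Other Outcomes

We return to subpopulations. For rate ratios, the range of rates need be neither wide nor symmetric.

**Theorem 5.** *Let $F$ be atomless and $v_a=m_a$, with $m_a$ bounded away from zero and bounded above by $M$. Let $u_-=\inf u$, $u_+=\sup u$ and $\pi^\dagger=(u_-+u_+)/2$. Then $\bar R(\pi^\dagger;\log)=\ell(\pi^\dagger,u_+)$, and every design satisfies*
$$\bar R(p;\log)\ge\frac{\bar R(\pi^\dagger;\log)}{1+2CM}.$$

Thus CIR is exactly minimax when $F^*$ is known at analysis. In the other configurations it is minimax in the limit of rare events.

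For a general link, the problem can be solved to leading order. Let $v_a=\nu(m_a)$ and $m_a=\bar m_a+\epsilon h_a(W)$, with $\bar m_a\in I$ and $h_a$ bounded. Let $\bar q$ be the optimal allocation at $\epsilon=0$, and put
$$t=\frac{g''}{g'}(\bar m_1)h_1-\frac{g''}{g'}(\bar m_0)h_0,\qquad x=\frac{\nu'}{2\nu}(\bar m_1)h_1-\frac{\nu'}{2\nu}(\bar m_0)h_0 .$$
Let $t_+=\sup t$, $t_-=\inf t$ and $t_c=(t_++t_-)/2$.

**Theorem 6.** *Let $F$ be atomless, $\nu$ continuously differentiable on $I$, and $g$ twice continuously differentiable. As $\epsilon\downarrow0$,*
$$\inf_p\bar R(p;g)=\epsilon^2\bar q(1-\bar q)(t_+-t_-)^2/16+o(\epsilon^2).$$
*This expansion is attained by $\operatorname{logit}p=\operatorname{logit}\bar q+\epsilon\{x+(t+t_c)/2\}$. It can be attained by CIR for every choice of $(\bar m_0,\bar m_1,h_0,h_1)$ if and only if $g$ is canonical.*

## 3 Numerical Results

### 3.1 A Logistic Model

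Take the model of Theorem 3(b), with $\eta$ a nondegenerate centered normal variable and $\psi=e^\beta>1$. By symmetry, the optimal CDR design for the odds ratio in the trial population is $q_1$. Table 1 gives exact worst-case regrets for the log odds ratio. The minimax regrets over subpopulations and over all targets are the squares of Yule's coefficients of colligation and association, respectively. The design $q_1$ is worse than 1:1 allocation over subpopulations, and its regret is unbounded as $\psi$ grows.

**Table 1.** Worst-case regret (%) for the log odds ratio.

| Targets | Design | Formula | $\psi=2$ | $\psi=4$ | $\psi=9$ |
|---|---|---|---|---|---|
| Subpopulations | 1:1 (minimax) | $\tanh^2(\beta/4)$ | 2.9 | 11.1 | 25.0 |
| All | $(q_-+q_+)/2$ (minimax) | $\tanh^2(\beta/2)$ | 11.1 | 36.0 | 64.0 |
| All | 1:1 | $\tanh^2(3\beta/4)$ | 22.8 | 60.5 | 86.2 |
| Either class | $q_1$ | $4\sinh^2(\beta/4)$ | 12.1 | 50.0 | 133.3 |

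### 3.2 Example

The conflict does not require small subgroups. Consider two equally large strata with $(m_1,m_0)=(0.5,0.1)$ and $(0.9,0.5)$. The optimal CDR design for the overall odds ratio treats 62.5% of the first stratum and 37.5% of the second. The optimal designs for the two stratum-specific odds ratios reverse these percentages.

The CDR design has regret zero overall and 26.7% in each stratum. Equal allocation has regret 6.25% for all three estimands. By the proof of Theorem 3(b), no design has a smaller regret for all three.

## 4 Concluding Remarks

For the ATE, a suitable CDR design benefits all populations at once. For a canonical ratio measure, any gain over the classical allocation in one population is paid for in some subpopulation. CDR remains useful when one estimand has clear priority. When many subgroups and scales matter for a binary outcome, equal allocation is minimax even for a designer who knows the outcome distribution.

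Two limitations should be noted. First, we compare asymptotic variance bounds and treat all subpopulations alike, however small. Second, we have not found the exact minimax design for the odds ratio alone when neither condition of Theorem 3 holds. In that setting we obtain only the upper bound of Theorem 1, the trade-off in Lemma 1 and the expansion of Theorem 6.

## Supplementary Materials

### A lower bound from two patient types

The function $\ell(p,q)$ is convex in $q$. As a function of $p$, it is strictly decreasing on $(0,q]$ and strictly increasing on $[q,1)$. For $0<q<1$, set $\ell(0,q)=\ell(1,q)=\infty$.

For a subpopulation, $r=1_B/F(B)$, and Assumption 1 gives $F(B)D\le2C\,\mathrm{var}^*(d)$. Hence
$$\frac{\mathrm E^*\{s_\lambda^2\ell(p,q_\lambda)\}}{\mathrm E^*s_\lambda^2+2C\,\mathrm{var}^*(d)}\le R(p;F^*,g)\le\frac{\mathrm E^*\{s_\lambda^2\ell(p,q_\lambda)\}}{\mathrm E^*s_\lambda^2}.\tag{5}$$

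Suppose $v_a=\nu(m_a)$ and fix a design. Let $\mathcal Z$ be the support of $Z=(m_1,m_0,p)(W)$. It is compact and contains $Z$ almost surely. Every support point of $(m_1,m_0)$ is the projection of a point of $\mathcal Z$.

Call $z\in\mathcal Z$ *regular* if both its means lie in $I$. Let $e_\lambda(z)=s_\lambda^2\ell(p,q_\lambda)$ at regular points, and $e_\lambda(z)=0$ otherwise. This function is lower semicontinuous in $(\lambda,z)$.

**Lemma S1.** *Let $z,z'\in\mathcal Z$ with $z$ regular. Let $G$ put mass $\omega\in(0,1]$ at $z$ and mass $1-\omega$ at $z'$, and compute $\lambda$ from the means under $G$. If $\omega=1$ or $F$ is atomless, then*
$$\bar R(p;g)\ge\frac{\mathrm E_G\,e_\lambda}{\mathrm E_G\,s_\lambda^2+2C\,\mathrm{var}_G(d)} .$$
*For $\omega=1$, the right side is $\ell(p,q_\lambda)$ evaluated at $z$.*

*Proof.* The sets $S_j=\{|Z-z|<1/j\}$ and $S_j'=\{|Z-z'|<1/j\}$ have positive probability. If $\omega=1$ or $z=z'$, take $B_j=S_j$. Otherwise the two sets are disjoint for large $j$. Since $F$ is atomless, they have subsets with probabilities in the ratio $\omega:(1-\omega)$, and we let $B_j$ be the union of these subsets.

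In either case the law of $Z$ given $B_j$ converges to $G$. The means under $G$ lie in $I$, so the corresponding $\lambda_j$ converge to $\lambda$. Apply the left inequality of (5) and lower semicontinuity. ∎

### Proof of Theorem 1

For a binary outcome,
$$m_1(1-m_0)=\sigma_1\sigma_0e^{\beta/2},\qquad m_0(1-m_1)=\sigma_1\sigma_0e^{-\beta/2}.\tag{6}$$
Since $\lambda-1-d=\lambda(1-m_1)-(1-m_0)$, multiplying out gives
$$d(\lambda-1-d)=\lambda^2v_1+v_0-2\lambda\sigma_1\sigma_0\cosh(\beta/2).$$
The left side is concave in $d$. Jensen's inequality therefore yields, for any target,
$$\mathrm E^*(\lambda^2v_1+v_0)\le2\lambda\mathrm E^*\{\sigma_1\sigma_0\cosh(\beta/2)\}+(\lambda\mu_1-\mu_0)\{\lambda(1-\mu_1)-(1-\mu_0)\}.\tag{7}$$
The two monotonicity conditions defining $\mathcal G$ say exactly that $\lambda$ lies between $\mu_0/\mu_1$ and $(1-\mu_0)/(1-\mu_1)$ for all $(\mu_1,\mu_0)$. The last term of (7) is then nonpositive.

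Put $T=\mathrm E^*(\lambda^2v_1+v_0)/\{2\lambda\mathrm E^*(\sigma_1\sigma_0)\}$. We have shown that $T\le\cosh(\sup|\beta|/2)$, so
$$\frac{\mathrm E^*(\lambda\sigma_1-\sigma_0)^2}{\mathrm E^*s_\lambda^2}=\frac{T-1}{T+1}\le\kappa^2.\tag{8}$$
Now $s_\lambda^2\ell(1/2,q_\lambda)=(\lambda\sigma_1-\sigma_0)^2$. In (1), drop $D$, and bound one factor of $r$ by its largest value in the numerator and by its smallest positive value in the denominator. This gives $R(1/2;F^*,g)\le\Gamma\kappa^2$. Subpopulations have $\Gamma=1$.

If $g\notin\mathcal G$, choose constant risks for which the last term of (7) is positive. Then $D=0$ by Assumption 1, and (7) is an equality. Hence $T>\cosh(\beta/2)$, and the regret exceeds $\kappa^2$. ∎

### Proof of Theorem 2

Apply Lemma S1 with $\omega=1$ at $Z(w)$, for almost every $w$. The two links give $\lambda=m_0/m_1$ and $\lambda=(1-m_0)/(1-m_1)$. By (6), the corresponding values of $\operatorname{logit}q_\lambda$ are $-\beta/2$ and $\beta/2$. The two values of $q_\lambda$ are therefore $(1\pm k)/2$, and
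$$\max_\pm\ell\{p,(1\pm k)/2\}=\frac{(|2p-1|+k)^2}{4p(1-p)} .$$
This is at least $k^2$, with equality only at $p=1/2$. Theorem 1 completes (2), and uniqueness follows when $k$ is constant. ∎

### Proof of Lemma 1

Suppose $V(p)<V(\pi^\circ)$. Then $\ell(p,q_\lambda)<\ell(\pi^\circ,q_\lambda)$ on a set of positive probability. On this set, $p$ and $q_\lambda$ lie strictly on the same side of $\pi^\circ$. By (3), $u$ lies on the other side, so $\ell(p,u)>\ell(\pi^\circ,u)$.

Choose $w$ in this set with $Z(w)\in\mathcal Z$, and let $B_j=\{|Z-Z(w)|<1/j\}$. The value of $\lambda$ for $B_j$ tends to $\lambda'=v_0(w)/v_1(w)$, and $q_{\lambda'}(w)=u(w)$. For the target $F(\cdot\mid B_j)$, the term $D$ cancels from $V(p)-V(\pi^\circ)$, and
$$F(B_j)\{V(p)-V(\pi^\circ)\}\to s_{\lambda'}(w)^2\big[\ell\{p(w),u(w)\}-\ell\{\pi^\circ,u(w)\}\big]>0.\qquad∎$$

### Proof of Theorem 3

(a) Let $z=Z(w)\in\mathcal Z$ have means $(m_1,m_0)$, and take $z'\in\mathcal Z$ with means $(0,0)$. Under $G$ we have $\mu_a=\omega m_a$, so
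$$\lambda=\frac{m_0(1-\omega m_0)}{m_1(1-\omega m_1)}\to\frac{m_0}{m_1}\quad\text{as }\omega\downarrow0 .$$
Both $s_\lambda$ and $d$ vanish at $z'$. After cancelling $\omega$, Lemma S1 gives
$$\bar R(p;\operatorname{logit})\ge\frac{s_\lambda^2\,\ell(p,q_\lambda)}{s_\lambda^2+2C(1-\omega)(\lambda m_1-m_0)^2},$$
evaluated at $z$. The right side tends to $\ell(p,q_{m_0/m_1})$.

Next take $z'$ with means $(1,1)$. Then $1-\mu_a=\omega(1-m_a)$ and $\lambda\to(1-m_0)/(1-m_1)$. Also $d(z)-d(z')=(1-m_0)-\lambda(1-m_1)\to0$, so the same argument applies. These are the two pointwise bounds used for Theorem 2, and the rest of that proof is unchanged.

(b) Since $\sigma_a^{-1}=2\cosh(\tfrac12\operatorname{logit}m_a)$,
$$2q_1-1=\frac{\sigma_1-\sigma_0}{\sigma_1+\sigma_0}=-\tanh(\eta/2)\tanh(\beta/4).$$
Thus $2q_1-1$ has supremum $\theta$ and infimum $-\theta$.

*Upper bound.* Let $\delta=m_1-m_0$. By (6), $\delta=2\sigma_1\sigma_0\sinh(\beta/2)$ and $v_1+v_0=2\sigma_1\sigma_0\cosh(\beta/2)-\delta^2$. For the logit link, the last term of (7) equals $-\lambda(\mathrm E^*\delta)^2$. Therefore
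$$T\le\cosh(\beta/2)-\sinh(\beta/2)\,\mathrm E^*\delta=\mathrm E^*\frac{v_1+v_0}{2\sigma_1\sigma_0}\le\frac{1+\theta^2}{1-\theta^2}.$$
By (5) and the equality in (8), $\bar R(1/2;\operatorname{logit})\le\theta^2$.

*Lower bound.* For $H=\infty$, use (a). Otherwise take $z,z'\in\mathcal Z$ with $\eta=H$ and $\eta=-H$, and with design values $p$ and $p'$. If the means of $z$ are $(m_1,m_0)$, those of $z'$ are $(1-m_0,1-m_1)$. Put $q=q_1(z)$, so that $q_1(z')=1-q$ and $|2q-1|=\theta$.

The equal mixture of $z$ and $z'$ has $\lambda=1$, and both $s_1$ and $d$ are constant on it. Applying Lemma S1 to $z$, to $z'$ and to this mixture gives the three lower bounds
$$\ell(p,1-q),\qquad \ell(p',q),\qquad \tfrac12\{\ell(p,q)+\ell(p',1-q)\}.$$
For either design value,
$$\ell(p,q)+\ell(p,1-q)=\frac{(2p-1)^2+\theta^2}{2p(1-p)}\ge2\theta^2 .$$
The average of the three bounds with weights $1/4,1/4,1/2$ is therefore at least $\theta^2$.

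*Designs for a single target.* Let $\lambda_0\ge1$, so that $q_{\lambda_0}\ge q_1$. At almost every point with $q_1\ge1/2$, Lemma S1 with $\omega=1$ gives
$$\bar R(q_{\lambda_0};\operatorname{logit})\ge\ell(q_{\lambda_0},1-q_1)\ge\ell(q_1,1-q_1)=\frac{4(2q_1-1)^2}{1-(2q_1-1)^2}.$$
Take the supremum. For $\lambda_0<1$, use the points with $q_1\le1/2$. ∎

### Proof of Theorem 4

Since $q_-\le q_\lambda\le q_+$ and $\ell$ is convex in its second argument, (1) gives the inequality "$\le$" in (4).

For the reverse inequality, fix $g\in\mathcal H$ and a positive, finitely valued density ratio $r_0$, and let $\lambda_0$ be the resulting value of $\lambda$. Such ratios approximate every bounded ratio uniformly, so these values $\lambda_0$ have infimum $\lambda_-$ and supremum $\lambda_+$.

For almost every $w$, there are sets $S_j$ with $0<F(S_j)\to0$ on which $(m_1,m_0,v_1,v_0,p)$ is within $1/j$ of its value at $w$. This uses the atomlessness of $F$. Put
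$$\omega_j=F(S_j)^{1/4},\qquad r_j=(1-\omega_j)r_0+\omega_j1_{S_j}/F(S_j).$$
Then $r_j$ is positive and finitely valued, and $\lambda_j\to\lambda_0$. Moreover, $r_j$ is uniformly bounded off $S_j$, while
$$M_j=\mathrm E(r_j^21_{S_j})\ge F(S_j)^{-1/2}\to\infty .$$
Assumption 1 with $c=\lambda_jm_1(w)-m_0(w)$ gives $D=o(M_j)$. The denominator of (1) is thus $M_j\{s_{\lambda_0}(w)^2+o(1)\}$. The numerator is at least $M_j[s_{\lambda_0}(w)^2\ell\{p(w),q_{\lambda_0}(w)\}+o(1)]$. Hence the worst-case regret is at least $\ell\{p(w),q_{\lambda_0}(w)\}$. Letting $\lambda_0$ tend to $\lambda_\pm$ proves (4), also for the restricted class of ratios.

Between $q_-$ and $q_+$, the function $\ell(\cdot,q_-)$ increases and $\ell(\cdot,q_+)$ decreases. They agree at the midpoint, which therefore minimizes their maximum. Substitution gives the stated value. Finally, write $\operatorname{logit}q_\pm=c\pm h$, where $h=\frac12\log(\lambda_+/\lambda_-)$. The value at the midpoint is
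$$\frac{\sinh^2h}{1+\cosh^2h+2\cosh h\cosh c}\le\tanh^2(h/2).\qquad∎$$

### Proof of Theorem 5

Here $\lambda=\mu_0/\mu_1$, so $\mathrm E^*(\lambda^2v_1)=\lambda\mathrm E^*m_0$ and $\mathrm E^*v_0=\lambda\mathrm E^*m_1$. For any constant $\pi$ and any distribution of the means, it follows that
$$\frac{\mathrm E^*\{s_\lambda^2\ell(\pi,q_\lambda)\}}{\mathrm E^*s_\lambda^2}=\frac{\mathrm E^*\{m_0/\pi+m_1/(1-\pi)\}}{\mathrm E^*s_1^2}-1=\frac{\mathrm E^*\{s_1^2\ell(\pi,u)\}}{\mathrm E^*s_1^2}.\tag{9}$$
Let $R^\dagger=\ell(\pi^\dagger,u_+)=\ell(\pi^\dagger,u_-)$. By (5), (9) and Lemma S1 with $\omega=1$, we have $\bar R(\pi^\dagger;\log)=R^\dagger$.

For the lower bound we may assume $u_-<u_+$. Given a design, take $z_\pm\in\mathcal Z$ with $u=u_\pm$, and let $p_\pm$ be their design values. If $p_+\le\pi^\dagger$ or $p_-\ge\pi^\dagger$, Lemma S1 with $\omega=1$ gives $\bar R(p;\log)\ge R^\dagger$.

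Otherwise $p_-<\pi^\dagger<p_+$. Along mixtures of $z_-$ and $z_+$, the value $\lambda^{1/2}/(1+\lambda^{1/2})$ moves continuously from $u_-$ to $u_+$. Choose a mixture $G$ at which it equals $\pi^\dagger$. By (3),
$$q_\lambda(z_+)<\pi^\dagger<p_+,\qquad p_-<\pi^\dagger<q_\lambda(z_-).$$
Thus $\ell(p,q_\lambda)\ge\ell(\pi^\dagger,q_\lambda)$ at both points, and (9) gives $\mathrm E_Ge_\lambda\ge R^\dagger\mathrm E_Gs_\lambda^2$. Finally,
$$\mathrm{var}_G(d)\le\mathrm E_G(\lambda^2m_1^2+m_0^2)\le M\,\mathrm E_Gs_\lambda^2,$$
and Lemma S1 completes the proof. ∎

### Proof of Theorem 6

The following Taylor expansions are uniform over covariate values and targets, and over the laws $G$ of Lemma S1. First, $s_\lambda$ tends to a positive constant and $\mathrm{var}^*(d)=O(\epsilon^2)$. Second,
$$\operatorname{logit}q_\lambda=\operatorname{logit}\bar q+\epsilon(x+\mathrm E^*t)+o(\epsilon).$$
Write a design as $\operatorname{logit}p=\operatorname{logit}\bar q+\epsilon(x+b)$. If $b$ is uniformly bounded, both bounds in (5) equal
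$$\epsilon^2\bar q(1-\bar q)\,\mathrm E^*(b-\mathrm E^*t)^2+o(\epsilon^2).$$
For $b=(t+t_c)/2$, expanding the square gives
$$\mathrm E^*(b-\mathrm E^*t)^2=\tfrac14\mathrm E^*(t-t_c)^2\le(t_+-t_-)^2/16 .$$
This proves the upper bound.

For the lower bound, it suffices to consider designs with worst-case regret $O(\epsilon^2)$. Take $z_\pm\in\mathcal Z$ with $t=t_\pm$. Lemma S1 with $\omega=1$ shows that the values $b_\pm$ at these points remain bounded. Apply the lemma to the two points and to their equal mixture. Up to $o(\epsilon^2)$, the worst-case regret is at least $\epsilon^2\bar q(1-\bar q)$ times each of
$$(b_+-t_+)^2,\qquad(b_--t_-)^2,\qquad\tfrac12\{(b_+-t_c)^2+(b_--t_c)^2\}.\tag{10}$$
For any $b$, we have $(b-t_\pm)^2+(b-t_c)^2\ge(t_+-t_-)^2/8$. The average of (10) with weights $1/4,1/4,1/2$ is therefore at least $(t_+-t_-)^2/16$.

If $g$ is canonical, then $x=-t/2$ and the stated design is constant. Otherwise choose $\bar m_1$ where $(g'\nu)'\ne0$, let $h_0=0$, and let $h_1=\pm1$ with equal probabilities. Then $t=\tau h_1$ and $x=\xi h_1$ for constants with $\tau+2\xi\ne0$. A CIR design has $b=c-x$ for a constant $c$, so the maximum of (10) is at least $\max\{(\xi+\tau)^2,\xi^2\}$. This strictly exceeds $\tau^2/4=(t_+-t_-)^2/16$. ∎

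### Derivation of Table 1

The first row is Theorem 3. For the other rows, $\lambda$ lies between $\mu_0/\mu_1\ge1/\psi$ and $(1-\mu_0)/(1-\mu_1)\le\psi$. The values $\psi^{\mp1}$ are approached in the two tails of $\eta$, so $\lambda_\pm=\psi^{\pm1}$. The ratio $o=\sigma_1/\sigma_0$ ranges over $(\psi^{-1/2},\psi^{1/2})$. Theorem 4 now gives the second row, attained at $o=1$, and the third row, approached at the endpoints.

Finally,
$$\ell(q_1,q_\psi)=\frac{(\psi-1)^2}{(\psi o^{1/2}+o^{-1/2})^2}$$
has supremum $4\sinh^2(\beta/4)$ over this range, and $q_{1/\psi}$ gives the same supremum. By Theorem 3(b), subpopulations already yield this value.

## References

Azriel, D., Mandel, M. and Rinott, Y. (2012). Optimal allocation to maximize the power of two-sample tests for binary response. *Biometrika* 99, 101–113.

Azriel, D., Rinott, Y. and Posch, M. (2021). Optimal designs for the development of personalized treatment rules. arXiv:2102.07093.

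Begg, C. B. and Kalish, L. A. (1984). Treatment allocation for nonlinear models in clinical trials: the logistic model. *Biometrics* 40, 409–420.

Brittain, E. and Schlesselman, J. J. (1982). Optimal allocation for the comparison of proportions. *Biometrics* 38, 1003–1009.

Dang, H., Pham, L. and Nguyen, M. (2026). Target-weighted Neyman allocation: experimental design for heterogeneous treatment effects under population shift. arXiv:2608.06512.

Dette, H. (1997). Designing experiments with respect to "standardized" optimality criteria. *Journal of the Royal Statistical Society B* 59, 97–110.

Dette, H. (2004). On robust and efficient designs for risk estimation in epidemiological studies. *Scandinavian Journal of Statistics* 31, 319–331.

Dette, H. and O'Brien, T. E. (2004). Efficient experimental design for the Behrens–Fisher problem with application to bioassay. *The American Statistician* 58, 138–143.

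Hahn, J., Hirano, K. and Karlan, D. (2011). Adaptive experimental design using the propensity score. *Journal of Business & Economic Statistics* 29, 96–108.

Neyman, J. (1934). On the two different aspects of the representative method. *Journal of the Royal Statistical Society* 97, 558–625.

Wu, S., Wong, W. K. and Crespi, C. M. (2017). Maximin optimal designs for cluster randomized trials. *Biometrics* 73, 916–926.

Yule, G. U. (1912). On the methods of measuring association between two attributes. *Journal of the Royal Statistical Society* 75, 579–652.

Zhang, W., Zhang, Z. and Liu, A. (2023). Optimizing treatment allocation in randomized clinical trials by leveraging baseline covariates. *Biometrics* 79, 2815–2829.

Zhang, W., Zhang, Z. and Liu, A. (2025). Optimal treatment allocations accounting for population differences. arXiv:2505.15944.
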